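# Instability without overfitting in AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how long AdaBoost can safely be run on a stable, smooth weak learner. Suppose the weak learner is $L_1$-stable, and that its second derivative in the logarithms of the example weights is of order $\kappa$. We show that $T$ rounds on $m$ examples have generalization error $\tilde O(T^2\sqrt{\kappa/m})$ under the weakness assumption of Kutin and Niyogi, and $\tilde O(T\sqrt{\kappa/m})$ under label noise. Their bound, which does not assume smoothness, grows as $2^{T^2}$. We assume nothing about the hypothesis class, and we do not modify the algorithm. We also construct weak learners on which AdaBoost overfits after $\tilde O((m/\kappa)^{1/4})$ rounds. Hence the exponent $1/4$ is optimal, and smoothness cannot be dropped. The upper bounds hold even when AdaBoost is chaotic. They rest on a property weaker than stability, which we call list stability.

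## 1 Introduction

We study the number of rounds for which AdaBoost is guaranteed to generalize, when all we know about the weak learner is that it is weak and depends regularly on the example weights. Up to logarithmic factors, the answer is the fourth root of the sample size.

AdaBoost is due to Freund and Schapire [6]. Most bounds on its generalization error, from the margin bound of Schapire et al. [15] to the tight bound of Høgsgaard [9], involve the VC dimension of the base class. The main alternative is sample compression [11], which applies when each weak hypothesis is determined by a few examples.

Kutin and Niyogi [10] proposed an analysis that does not look inside the weak learner. They assumed that it is stable, in the sense of Bousquet and Elisseeff [1], and asked whether boosting can undo this kind of regularization. They proved that AdaBoost is then almost-everywhere stable. Their stability constant grows as $2^{T^2}$, so the guarantee lasts for $O(\sqrt{\log m})$ rounds. They suggested that their method might reach $2^{O(T)}$, and that going further might need a new technique. Gao and Zhou [7] later studied a weaker notion of stability, aimed at discrete base classifiers. We know of no earlier polynomial bound for AdaBoost that uses only regularity of the weak learner.

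A polynomial bound faces two obstacles, and both remain when the weak learner is smooth. The first is that the instability is real. Changing one example can change the combined classifier by a constant within $O(\log m)$ rounds (Example 5.3). The second is that uniform convergence fails. A stable, smooth learner can memorize its training set when it is handed suitable weights.

Our approach is to count the directions in which a perturbation can grow. Suppose we hide a block of examples from an observer. The observer cannot predict what AdaBoost will do. We show, however, that $\tilde O(T^2)$ bits of advice let the observer follow the entire run. The resulting error is linear in $T$ and in the weight of the hidden block. So the output lies near one of a short list of candidates, and the list does not depend on the block.

The intuition comes from dynamics, where entropy is controlled by the expanding directions [14]. Chandramoorthy et al. [3] and Tuci et al. [16] give other dynamical treatments of generalization, through time averages and through the dimension of an attractor. Foster et al. [5] combine stability with complexity in a different way, by asking that a data-dependent hypothesis set be stable.

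Our main result is Theorem 4.6, which bounds the generalization error of AdaBoost by a polynomial in $T$. The proof has three steps:

1. Theorem 3.2: A list-stable algorithm generalizes.
2. Lemma 4.1: Boosting a stable, smooth learner is list-stable, with parameters polynomial in $T$ and in the sum of the step sizes.
3. Lemma 4.4: Weakness bounds the sum of the step sizes.

The first step uses dyadic blocks, in the manner of Feldman and Vondrák [4] and Bousquet, Klochkov and Zhivotovskiy [2]. In the second, the observer runs a perceptron [12] and receives advice only when it makes a mistake. Mistake bounds are used in a similar way by Hardt and Rothblum [8].

Theorem 5.7 gives the matching lower bound. Its weak learner uses the instability to write about $T^2$ bits into the weights, and these bits distinguish the training set from all nearby ones. The learner can then copy out the whole training set without violating stability. Following a short syndrome by a stable decoder is an idea of Rogers, Roth, Smith and Thakkar [13], who used it in differential privacy.

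## 2 Preliminaries

We fix the setting in Section 2.1, state our assumptions on the weak learner in Section 2.2, and define AdaBoost in Section 2.3.

### 2.1 Generalization error

Let $D$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. The training set $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn from $D^m$. We write $[m]=\{1,\dots,m\}$, and we assume that all events considered are measurable.

Let $\sigma(v)=\min\{1,\max\{0,v+1/2\}\}$. The *cost* of a classifier $g:\mathcal X\to\mathbb R$ on $z=(x,y)$ is
$$c(g,z)=\sigma(-y\,g(x)).$$
Up to the renaming of labels, this is the cost used for AdaBoost in [10]. We write $\mathrm{Err}_D(g)$ and $\mathrm{Err}_S(g)$ for its averages over $D$ and over $S$. The *generalization error* is $|\mathrm{Err}_D(g)-\mathrm{Err}_S(g)|$. The sign of $g$ is wrong with probability at most $2\,\mathrm{Err}_D(g)$.

### 2.2 Stability and smoothness

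A *weak learner* maps each finitely supported distribution $p$ on $\mathcal Z$ to a hypothesis $f_p:\mathcal X\to[-1,1]$.

**Definition 2.1 (Kutin and Niyogi [10])** A weak learner is *$\lambda$-stable* if $|f_p(x)-f_q(x)|\le\lambda\|p-q\|_1$ for all $p,q,x$.

**Definition 2.2** Given $z_1,\dots,z_n\in\mathcal Z$ and $u\in\mathbb R^n$, let $p(u)$ give $z_i$ the weight $w_i=e^{u_i}/\sum_je^{u_j}$. A weak learner is *$\kappa$-smooth* if, for all such points and all $x$, the function $F(u)=f_{p(u)}(x)$ is differentiable and
$$|F(u+v)-F(u)-\langle\nabla F(u),v\rangle|\le\kappa\|v\|_\infty^2\qquad\text{for all }u,v.$$

We always take $\lambda,\kappa\ge1$. Changing $u_i$ by $s$ moves $p(u)$ by at most $2w_i|s|+o(s)$ in $L_1$. So a learner with both properties satisfies
$$|\partial_iF(u)|\le2\lambda w_i.\tag{1}$$

**Example 2.3** A learner with two bounded derivatives in $p$, measured in $L_1$, is stable and smooth. Kernel ridge regression with a bounded kernel, followed by $\tanh$, is one example. The average of any base algorithm over all samples of size $k$ from $p$ is another. These two can also be analyzed through their internal structure. Definition 2.2 is much less restrictive, as Section 5 will show.

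### 2.3 Definition of AdaBoost

**Definition 2.4** The *run* on $S$ with steps $\alpha_1,\dots,\alpha_T\in\mathbb R$ starts from $g_0=0$. In round $t$, it forms the distribution $p_t$ that gives $z_i$ the weight
$$w_t(i)\propto\exp(-y_i\,g_{t-1}(x_i)),$$
and sets $g_t=g_{t-1}+\alpha_tf_{p_t}$. Its *output* is $g_T$, and its *length* is $\sum_t|\alpha_t|$.

The *edge* in round $t$ is $\gamma_t=\sum_iw_t(i)\,y_if_{p_t}(x_i)$. *AdaBoost* is the run with $\alpha_t=\operatorname{artanh}\gamma_t$. This is the algorithm of [6, 10], written for labels $\pm1$. We set $\alpha_t=0$ if $\gamma_t<0$. If $\gamma_t=1$, the step is infinite and AdaBoost halts.

## 3 List stability and generalization error

Since we want to treat all choices of steps at once, we allow an algorithm to return a set $\mathcal G(S)$ of classifiers.

**Definition 3.1** We say that $\mathcal G$ is *$(\Lambda,K)$-list-stable* if, for every $V\subseteq\mathcal Z$ with $|V|\le2m$, there are lists as follows.

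1. For $S\in V^m$ and nonempty $B\subseteq[m]$, the list $\mathcal L_B$ contains at most $e^K$ functions $V\to[0,1]$. It depends only on $V$, $B$ and $(z_i)_{i\notin B}$.
2. For each $S\in V^m$ and $g\in\mathcal G(S)$, there is a probability distribution $\mu$ on $[m]$ such that every list $\mathcal L_B$ contains a function $\ell_B$ with
$$\max_{z\in V}|c(g,z)-\ell_B(z)|\le\Lambda\,\mu(B).$$

An algorithm whose cost changes by at most $\beta$ when one example is replaced is $(\beta m,0)$-list-stable, with $\mu$ uniform. We allow other $\mu$ because AdaBoost may concentrate its weight on a few examples.

**Theorem 3.2** *Let $\mathcal G$ be $(\Lambda,K)$-list-stable, with $\Lambda\ge1$. With probability at least $1-\delta$, every $g\in\mathcal G(S)$ satisfies*
$$|\mathrm{Err}_D(g)-\mathrm{Err}_S(g)|\le32\sqrt{\frac{\Lambda\,(2K+\ln(16m/\delta))}{m}}.$$

**Proof:** We may assume $\Lambda\le m$. Let $K'=2K+\ln(16m/\delta)$. Draw $2m$ independent points $z_i^+,z_i^-$ from $D$, and independent uniform signs $\tau_i$. Let $S=(z_i^{\tau_i})_i$ and $S'=(z_i^{-\tau_i})_i$. Condition on the $2m$ points, and let $V$ be the set they form. For $\ell:V\to\mathbb R$, put
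$$X_B(\ell)=\sum_{i\in B}\tau_i\,\big(\ell(z_i^+)-\ell(z_i^-)\big).$$

Choose $J$ with $2^J\le m/\Lambda<2^{J+1}$. For each level $j=0,\dots,J$, cut $[m]$ into consecutive blocks of size $2^j$, the last possibly shorter. Level $j$ has at most $2m/2^j$ blocks, so there are at most $4m$ in all. A block $B$ below level $J$ lies in a parent block $B'$ at the next level. At level $J$, we let $\mathcal L_{B'}=\{0\}$ and $\ell_{B'}=0$.

Neither $\mathcal L_B$ nor $\mathcal L_{B'}$ depends on the signs in $B$. Apply Hoeffding's inequality conditionally on the other signs, and take a union bound. With probability at least $1-\delta/2$,
$$|X_B(\ell-\ell')|\le\sqrt{8|B|K'}\;\|\ell-\ell'\|_\infty\tag{2}$$
for all blocks $B$, all $\ell\in\mathcal L_B$ and all $\ell'\in\mathcal L_{B'}$.

Assume (2). Take $g\in\mathcal G(S)$, and let $\ell=c(g,\cdot)$. Telescoping gives
$$X_{[m]}(\ell)=\sum_iX_{\{i\}}(\ell-\ell_{\{i\}})+\sum_{j=0}^J\ \sum_{B\text{ at level }j}X_B(\ell_B-\ell_{B'}).$$
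We bound each part in absolute value. The first sum is at most $2\Lambda$. Below level $J$, we have $\|\ell_B-\ell_{B'}\|_\infty\le\Lambda(\mu(B)+\mu(B'))$, and these bounds add up to at most $3\Lambda$ on each level. So these levels contribute at most
$$3\Lambda\sum_{j<J}\sqrt{8\cdot2^jK'}\le21\sqrt{\Lambda mK'}.$$
Level $J$ contributes at most $(2m/2^J)\sqrt{8\cdot2^JK'}\le8\sqrt{\Lambda mK'}$. Hence
$$|\mathrm{Err}_S(g)-\mathrm{Err}_{S'}(g)|\le31\sqrt{\Lambda K'/m}.\tag{3}$$

Finally, suppose $S$ is such that some $g\in\mathcal G(S)$ violates the theorem. By Chebyshev's inequality, $|\mathrm{Err}_{S'}(g)-\mathrm{Err}_D(g)|\le1/\sqrt m$ with probability at least $1/2$ over $S'$, and then (3) fails. So such $S$ have probability at most $\delta$. ■

## 4 The list stability of AdaBoost

In Section 4.1, we show that runs of bounded length are list-stable. In Section 4.2, we bound the length of AdaBoost. We combine the two in Section 4.3.

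### 4.1 Following a run with little advice

**Lemma 4.1** *Suppose the weak learner is $\lambda$-stable and $\kappa$-smooth, and let $L\ge1$. Let $\mathcal G(S)$ consist of the outputs of all $T$-round runs on $S$ of length at most $L$. Then $\mathcal G$ is $(\Lambda,K)$-list-stable, where*
$$\Lambda=128\,\kappa\lambda L^2,\qquad K=(64\lambda^2L^2+T+1)\ln(5mT).$$

**Proof:** Fix $V$, a training set $S\in V^m$, and a run. Define the margins $u_t:V\to\mathbb R$ by $u_t(x,y)=y\,g_t(x)$. Let
$$\mu(i)=\frac1{2m}+\frac{\sum_t|\alpha_t|\,w_t(i)}{2\sum_t|\alpha_t|},$$
or let $\mu$ be uniform if all steps vanish. Fix a nonempty $B\subseteq[m]$, and put $\rho=16\lambda L\lceil m\mu(B)\rceil/m$. Since $m\mu(B)\ge1/2$,
$$16\lambda L\,\mu(B)\le\rho\le32\lambda L\,\mu(B).$$

We include the zero function in every list. If $\rho>1/(4\kappa L)$, then $\Lambda\mu(B)>1$, and we can take $\ell_B=0$. So assume $\rho\le1/(4\kappa L)$. In particular, $I=[m]\setminus B$ is nonempty. We describe an observer who knows $V$, $B$ and $(z_i)_{i\in I}$, receives a short message, and computes $u_T$ to within $\rho$.

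*Removing the block.* For $u:V\to\mathbb R$, let $P(u)$ be the distribution on $(z_i)_{i\in I}$ with weights $\pi_i(u)\propto e^{-u(z_i)}$. Define $\Phi(u):V\to[-1,1]$ by $\Phi(u)(x,y)=y\,f_{P(u)}(x)$. The observer knows $\Phi$. By smoothness and (1), the observer also knows functions $k_i(u):V\to[-2\lambda,2\lambda]$ such that
$$\Big\|\Phi(u+v)-\Phi(u)-\sum_{i\in I}\pi_i(u)\,v(z_i)\,k_i(u)\Big\|_\infty\le\kappa\|v\|_\infty^2.\tag{4}$$

We have $\|p_s-P(u_{s-1})\|_1\le2w_s(B)$ and $\sum_s|\alpha_s|w_s(B)\le2L\mu(B)$. By stability, $u_t$ is within $4\lambda L\mu(B)\le\rho/4$ of $\sum_{s\le t}\alpha_s\Phi(u_{s-1})$. Round each $\alpha_s$ toward zero to a multiple $a_s$ of $\rho/(4T)$. Then, for every $t$,
$$\Big\|u_t-\sum_{s\le t}a_s\Phi(u_{s-1})\Big\|_\infty\le\rho/2.\tag{5}$$
The message begins with $\rho$ and $a_1,\dots,a_T$.

*Linearizing.* The observer starts from $\tilde u_0=0$. Suppose it has computed $\tilde u_0,\dots,\tilde u_{t-1}$, each within $\rho$ of the true margins. On arrays indexed by $s\le t$ and $i\in I$, define the semidefinite inner product
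$$\langle X,Y\rangle_t=\sum_{s\le t}|a_s|\sum_{i\in I}\pi_i(\tilde u_{s-1})\,X_{s,i}Y_{s,i}.$$
Define an array $R$, and an array $Y^z$ for each $z\in V$, by
$$R_{s,i}=u_{s-1}(z_i)-\tilde u_{s-1}(z_i),\qquad Y^z_{s,i}=\operatorname{sign}(a_s)\,k_i(\tilde u_{s-1})(z).$$
The observer knows the inner product and the arrays $Y^z$, but not $R$. Note that $\|Y^z\|_t^2\le4\lambda^2L$. Let $b_t=\sum_{s\le t}a_s\Phi(\tilde u_{s-1})$. Since $\kappa L\rho^2\le\rho/4$, inequalities (4) and (5) give
$$|u_t(z)-b_t(z)-\langle Y^z,R\rangle_t|\le3\rho/4\qquad\text{for all }z\in V.\tag{6}$$

*Hints.* The observer keeps an estimate $Q$ of $R$. It carries $Q$ over from the previous round, and appends a row of zeros for $s=t$. Its current guess for $u_t(z)$ is $b_t(z)+\langle Y^z,Q\rangle_t$.

Suppose this guess is wrong by more than $\rho$ at some $z$. Then the message contains a *hint* $(t,z,\varsigma)$, where $\varsigma$ is the sign of $u_t(z)$ minus the guess. The observer updates
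$$Q\leftarrow Q+\varsigma\nu Y^z,\qquad\nu=\frac{\rho}{16\lambda^2L}.$$
When there are no more hints for round $t$, the guess becomes $\tilde u_t$.

By (6), each hint satisfies $\varsigma\langle Y^z,R-Q\rangle_t\ge\rho/4$. So each update decreases $\|R-Q\|_t^2$ by at least
$$\frac{\nu\rho}{2}-4\nu^2\lambda^2L=\frac{\rho^2}{64\lambda^2L}.$$
Hence round $t$ ends, with $\|u_t-\tilde u_t\|_\infty\le\rho$. Passing from round $t-1$ to round $t$ leaves the old rows and their weights unchanged, and the new row adds at most $|a_t|\rho^2$ to the squared distance. These increases total at most $L\rho^2$. So there are at most $64\lambda^2L^2$ hints in the entire run.

*Counting.* There are at most $m$ values of $\rho$. Given $\rho$, there are at most $2mT$ values of each $a_t$. Each hint takes at most $4mT$ values. Let $\mathcal L_B$ contain the zero function and the function $\sigma(-\tilde u_T)$ for each possible message. Then
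$$|\mathcal L_B|\le1+m\,(2mT)^T(4mT+1)^{64\lambda^2L^2}\le e^K.$$
Since $\sigma$ is 1-Lipschitz, the correct message gives error at most $\rho\le\Lambda\mu(B)$. ■

**Note 4.2** The lemma extends to other boosting algorithms. Suppose an example with margin $u$ has weight proportional to $e^{-\psi(u)}$, where $|\psi'|,|\psi''|\le1$. Logistic weights are one such case. Then (4) holds with $\kappa+\lambda$ in place of $\kappa$, and the rest of the proof is unchanged.

### 4.2 Bounding the length of AdaBoost

We use the standard bound on the exponential loss.

**Lemma 4.3** *Suppose that, in each round, either $\alpha_t=0$ or $0<\alpha_t\le\operatorname{artanh}\gamma_t$. Then*
$$\mathrm{Err}_S(g_T)\le\frac1m\sum_ie^{-y_ig_T(x_i)}\le\prod_t\frac1{\cosh\alpha_t}.$$

**Proof:** The first inequality holds because $\sigma(-v)\le e^{-v}$. For $|s|\le1$, convexity gives $e^{-\alpha s}\le\cosh\alpha-s\sinh\alpha$. So round $t$ multiplies the middle expression by at most $\cosh\alpha_t-\gamma_t\sinh\alpha_t\le1/\cosh\alpha_t$. ■

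Call the weak learner *$\epsilon_*$-weak on $S$* if, for every $p$ supported on $S$,
$$\frac1m\sum_i\frac{1-y_if_p(x_i)}2\ge\epsilon_*.$$
Kutin and Niyogi assume that $\mathrm{Weak}_D>0$. Here $\mathrm{Weak}_D$ is the $\liminf$, as $m\to\infty$, of the expected minimum of the left side over all $p$ with support of size at most $m$. Let $\epsilon_*=\mathrm{Weak}_D/2$. Their Corollary 4.14 implies that, for large $m$, the learner is $\epsilon_*$-weak on $S$ with probability at least $1-\exp(-m\epsilon_*^2/2)$.

**Lemma 4.4** *If the learner is $\epsilon_*$-weak on $S$, then $T$ rounds of AdaBoost have length at most $T/\epsilon_*$.*

**Proof:** All weights are positive, so $\gamma_t<1$ and the length $L$ is finite. The average margin on $S$ is at most $(1-2\epsilon_*)L$. Jensen's inequality and Lemma 4.3 give $e^{-(1-2\epsilon_*)L}\le2^Te^{-L}$. Hence $2\epsilon_*L\le T\ln2$. ■

By *AdaBoost stopped at level $b$*, we mean that the run ends once $\sum_t\ln\cosh\alpha_t$ reaches $b$, with the last step shortened so that the sum equals $b$.

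**Lemma 4.5** *In at most $T$ rounds, AdaBoost stopped at level $b$ has length at most $\sqrt{3bT}+3b$. If it reaches level $b$, its training error is at most $e^{-b}$.*

**Proof:** We have $\ln\cosh\alpha\ge\min\{\alpha,\alpha^2\}/3$ for $\alpha\ge0$. So the steps larger than 1 sum to at most $3b$. By Cauchy–Schwarz, the others sum to at most $\sqrt{3bT}$. The second claim follows from Lemma 4.3. ■

### 4.3 Main theorem

**Theorem 4.6** *There is an absolute constant $C$ such that the following hold for every $\lambda$-stable, $\kappa$-smooth weak learner, and all $D$, $m$, $T$ and $\delta$.*

*(a) Let $L\ge1$. With probability at least $1-\delta$, every $T$-round run of length at most $L$ satisfies*
$$|\mathrm{Err}_D(g_T)-\mathrm{Err}_S(g_T)|\le CL\sqrt{\frac{\kappa\lambda\,(\lambda^2L^2+T)\ln(5mT/\delta)}{m}}.$$

*(b) Suppose the learner is $\epsilon_*$-weak on $S$ with probability at least $1-\delta'$. With probability at least $1-\delta-\delta'$, AdaBoost satisfies*
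$$|\mathrm{Err}_D(g_T)-\mathrm{Err}_S(g_T)|\le\frac{C\,T^2}{\epsilon_*^2}\sqrt{\frac{\kappa\lambda^3\ln(5mT/\delta)}{m}}.$$

**Proof:** Part (a) follows from Lemma 4.1 and Theorem 3.2. For part (b), take $L=T/\epsilon_*$ and apply Lemma 4.4. ■

So, for fixed $\lambda$ and $\epsilon_*$, AdaBoost generalizes as long as $T^4=o(m/(\kappa\ln m))$. With noisy labels we need no weakness assumption, and the bound becomes linear in $T$.

**Corollary 4.7** *Suppose the labels come from a target function, each flipped independently with probability $\eta\in(0,1/2]$. With probability at least $1-\delta$, AdaBoost on a $\lambda$-stable, $\kappa$-smooth learner satisfies*
$$|\mathrm{Err}_D(g_T)-\mathrm{Err}_S(g_T)|\le C_\eta\,T\sqrt{\frac{\kappa\lambda^3\ln(5mT/\delta)}{m}},$$
*where $C_\eta$ depends only on $\eta$.*

**Proof:** Let $b=\ln(2/\eta)$. Apply Theorem 4.6(a) with $L=\sqrt{3bT}+3b$, and call the resulting bound $E$. It has the stated form. If $E\ge\eta/2$, the generalization error is at most $1\le2E/\eta$.

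Suppose $E<\eta/2$. Since $\sigma(v)+\sigma(-v)=1$, every classifier has true error at least $\eta$. If AdaBoost reached level $b$ within $T$ rounds, the stopped run would have length at most $L$ and training error at most $\eta/2$. This is impossible on the event of Theorem 4.6(a). So AdaBoost coincides with the stopped run, and the bound $E$ applies to it. ■

**Corollary 4.8** *Suppose a $\lambda$-stable, $\kappa$-smooth learner always has edge at least $\gamma$, and let $\epsilon\le1/e$. Then $\tilde O(\kappa\lambda^3/(\gamma^4\epsilon^2))$ examples suffice for AdaBoost, stopped at level $\ln(1/\epsilon)$, to have true error at most $2\epsilon$ with high probability.*

**Proof:** Let $b=\ln(1/\epsilon)$. Each full step adds at least $\gamma^2/2$ to the level, so the run ends within $3b/\gamma^2$ rounds. By Lemma 4.5, it has length at most $6b/\gamma$ and training error at most $\epsilon$. Now apply Theorem 4.6(a). ■

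## 5 A smooth learner on which AdaBoost overfits

We now show that the number of rounds allowed by Theorem 4.6(b) cannot be improved. Section 5.1 explains how a weak learner can steer the weights. Sections 5.2 to 5.4 provide three tools, which we assemble in Section 5.5.

Throughout, $\mathcal X$ is finite, every true label is $+1$, and $\theta\in[1/m,1]$ plays the role of $1/\kappa$. We use a sufficiently small absolute constant $\epsilon>0$, and we take $m$ large. The letters $c$ and $C$ denote positive constants, which may depend on $\epsilon$ but not on $m$ or $\theta$.

### 5.1 Steering the weights

**Definition 5.1** A function $F$ of a distribution $p$ on $\mathcal X$ is *regular* if it is twice continuously differentiable near the simplex and, at each point of the simplex,
$$|F|\le C,\qquad|\partial_xF|\le C,\qquad\Big|\sum_{x,x'}\partial_x\partial_{x'}F\;p_xp_{x'}v_xv_{x'}\Big|\le\frac C\theta\quad\text{for all }\|v\|_\infty\le1.$$

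By the chain rule, a fixed smooth function of boundedly many regular functions is regular. So is a finite sum of regular functions whose closed supports are disjoint on the simplex.

Fix $\gamma=1/100$ and $\alpha=\operatorname{artanh}\gamma$.

**Lemma 5.2** *Suppose that, for each $x$, the function $p\mapsto\xi_p(x)$ is regular and bounded in absolute value by $\alpha/8$. Define a learner that ignores labels by*
$$f_p=\gamma-\frac{\xi_p-\langle p,\xi_p\rangle}{\alpha},$$
*where $p$ on the right is the marginal on $\mathcal X$. This learner is $C$-stable and $(C/\theta)$-smooth, and $|f_p|\le1/2$. When all labels are $+1$, its edge is exactly $\gamma$, and AdaBoost follows the rule $p_{t+1}\propto p_t\exp(\xi_{p_t})$.*

**Proof:** The bound on $|f_p|$ and the value of the edge are immediate. Every step therefore equals $\alpha$, which gives the update rule.

The product rule shows that $\langle p,\xi_p\rangle$ is regular, so each $f_p(x)$ is regular. The bound on first derivatives gives stability. Now move the log-weights along a line with direction $v$, where $\|v\|_\infty\le1$. The marginal satisfies $|p_x'|\le2p_x$ and $|p_x''|\le4p_x$. So the second derivative of $f_p(x)$ along this line is at most $4C/\theta+4C$ in absolute value. This gives smoothness. ■

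**Example 5.3** Let $D$ be uniform on $\mathcal X=\{1,2\}$, let $\theta=1$, and write $s=\frac12\ln(p(1)/p(2))$. Take $\xi_p=(\zeta(s),-\zeta(s))$, where $\zeta$ is small, smooth and compactly supported, and $s+\zeta(s)=3s-4s^3/\epsilon^2$ for $|s|\le\epsilon$. If $s=\epsilon\sin\omega$, each round of AdaBoost triples $\omega$.

With probability $1-e^{-\Omega(m)}$, we start with $|s|\le\epsilon/2$. Replacing one example can then move $\omega$ by $\Theta(1/m)$ in either direction. After $T=\log_3m-O(1)$ rounds, both displacements have size between $c$ and 1. At least one of them changes $\sin\omega$, and hence $g_T(1)-g_T(2)$, by a constant. So $g_T$ is exponentially unstable at almost every training set.

### 5.2 Interpolation

Let $\varphi(s)=s^2/(s+\theta)$. This function is increasing on $s\ge0$, and $\varphi(as)\ge a^2\varphi(s)$ for $0\le a\le1$. We measure the separation of two distributions by
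$$\Delta(p,q)=\sum_x\frac{(p_x-q_x)^2}{|p_x-q_x|+\theta\max\{p_x,q_x\}},$$
omitting terms with $p_x=q_x=0$. Let $\ell_x=\ln(p_x/q_x)$. The term for $x$ equals $\max\{p_x,q_x\}\,\varphi(1-e^{-|\ell_x|})$. Its denominator is at most $2\max\{p_x,q_x\}$. These two facts give
$$\tfrac14\sum_xp_x\,\varphi(\min\{1,|\ell_x|\})\le\Delta(p,q)\le2\varphi(\|\ell\|_\infty),\tag{7}$$
$$\Delta(p,q)\ge\tfrac12\|\sqrt p-\sqrt q\|_2^2,\qquad\Delta(p,q)\ge\tfrac12\|p-q\|_2^2.\tag{8}$$

We also have
$$\Delta(q,q')\le8\,\big(\Delta(p,q)+\Delta(p,q')\big).\tag{9}$$
To check this term by term, suppose that $e=|p_x-q_x|$ is at least half of $e'=|q_x-q'_x|$. The term in $\Delta(p,q)$ is then at least $e^2/(2e+2\theta q_x)\ge e'^2/(8e'+8\theta q_x)$. The other case is symmetric.

**Lemma 5.4** *Let $q^1,q^2,\dots$ be finitely many distributions with $\Delta(q^i,q^j)\ge\zeta>0$ for $i\ne j$. Let $|a_j|\le\min\{1,C\zeta\}$. Then there is a regular $F$ with $F(q^j)=a_j$ for all $j$, and $|F|\le\max_j|a_j|$ on the simplex.*

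**Proof:** For fixed $q$, let $e_x=p_x-q_x$ and $W_x=\sqrt{e_x^2+\theta^2q_x^2}$. When $q_x=0$, we read this as $W_x=p_x$. The function
$$d_q(p)=\sum_x(W_x-\theta q_x)=\sum_x\frac{e_x^2}{W_x+\theta q_x}$$
is smooth, and $d_q(p)\ge\Delta(p,q)/2$ on the simplex. Also $|\partial_xd_q|\le1$, and the Hessian is diagonal. Using $W_x\ge\theta p_x/2$, and summing over $x$ with $p_x>0$, we get
$$\sum_xp_x^2\,|\partial_x^2d_q|\le\sum_x\frac{p_x^2}{W_x}\le\frac2\theta,\qquad\Big(\sum_xp_x|\partial_xd_q|\Big)^2\le\sum_x\frac{p_xe_x^2}{W_x^2}\le\frac{4d_q}\theta.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Let
$$F(p)=\sum_ja_j\,\chi\big(64\,d_{q^j}(p)/\zeta\big).$$
On the support of term $j$, we have $d_{q^j}\le\zeta/64$. So the estimates above show that each term is regular. By (9), the supports are disjoint on the simplex. ■

### 5.3 Reading the weights

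From now on, $\mathcal X=[m]$ and $D$ is uniform. A training set is described by its vector $n$ of counts. A *singleton* is a point $x$ with $n_x=1$.

Let $r$ be the power of 4 with
$$\sqrt{\theta m}\,\ln^3m\le r<4\sqrt{\theta m}\,\ln^3m.$$
Divide $\mathcal X$ into $r$ *cells* whose sizes differ by at most one. We regard a vector in $\mathbb R^r$ as a function on $\mathcal X$ that is constant on cells.

Call $n$ *typical* if:

- every count is at most $\ln m$, and at least $m/3$ counts are zero;
- every cell contains at least $m/(4r)$ singletons;
- every cell has total count between $(1-\epsilon)m/r$ and $(1+\epsilon)m/r$.

For independent Poisson counts of mean 1, Chernoff bounds show that these conditions fail with probability $m^{-\omega(1)}$. Conditioning on the total being $m$ costs a factor $O(\sqrt m)$. So $n$ is typical with probability at least $1-1/m$.

For $v:\mathcal X\to\mathbb R$, let $P(n,v)$ be the distribution $p_x=n_xe^{v_x-z}/m$, where $z=z(n,v)$ is the normalizing constant. Note that $|z|\le\|v\|_\infty$.

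**Lemma 5.5** *There are functions $R_1(p),\dots,R_r(p)\in[-1,1]$ with the following properties.*

*(a) If $n$ is typical and $\|v\|_\infty\le1/10$, then $R_a(P(n,v))$ is the average of $v_x-z$ over the singletons in cell $a$.*

*(b) If $G_1,\dots,G_r$ are smooth and are bounded by $C$ on $[-1,1]$, together with their first two derivatives, then $\frac1r\sum_aG_a(R_a)$ is regular.*

**Proof:** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[4/5,5/4]$ and vanishes outside $[1/2,3/2]$. Fix a smooth $\omega$ with $\omega(s)\ge\max\{s,1/8\}$ for all $s$, and $\omega(s)=s$ for $s\ge1/4$. Summing over $x$ in cell $a$, let
$$M_a=\frac rm\sum_x\psi(mp_x),\qquad N_a=\frac rm\sum_x\psi(mp_x)\ln(mp_x),\qquad R_a=\frac{N_a}{\omega(M_a)}.$$
Then $|R_a|\le\ln2$.

In case (a), we have $|v_x-z|\le1/5$. So $\psi(mp_x)$ is the indicator that $n_x=1$, and $M_a\ge1/4$. This proves (a).

For (b), let $F$ be $M_a$ or $N_a$. Then $|\partial_xF|\le Cr$ and $\sum_xp_x|\partial_xF|\le C$, and the quadratic form of Definition 5.1 is at most $C$. By the chain rule, the same bounds hold for $G_a(R_a)$. Each coordinate $p_x$ appears in only one $R_a$, so averaging over $a$ removes the factor $r$. ■

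### 5.4 Separating training sets

Take the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere, and let $H$ be its tensor power of size $r\times r$. Then $H$ is a symmetric sign matrix, with
$$H^2=rI,\qquad H\mathbf 1=\sqrt r\,\mathbf 1,\qquad\operatorname{tr}H=\pm r.$$
So the eigenvalue $\sqrt r$ has multiplicity $(r\pm\sqrt r)/2$. The space
$$E=\{b\in\mathbb R^r:Hb=\sqrt r\,b,\ b\perp\mathbf 1\}$$
therefore has dimension at least $r/3$.

**Lemma 5.6** *Suppose we are given at most $m$ pairs $(\tau,s)$, with $\tau\in[-\epsilon,\epsilon]^r$ and $s\in[0,\epsilon^2]$. We can assign to each typical $n$ a vector $b(n)\in E$ with $\|b(n)\|_2\le1$, and a function $h(n)\in[0,1]^{\mathcal X}$, with the following property. For each given pair, the distributions*
$$q(n)=P\big(n,\ \tau+\epsilon^2\theta\,b(n)+s\,h(n)\big)$$
*satisfy $\Delta(q(n),q(n'))\ge c\,(\theta/r+\varphi(s))$ whenever $n\ne n'$.*

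**Proof:** The unit ball of $E$ contains at least $2^{r/3}$ points at pairwise distance at least $1/2$. Let $k=\lfloor r/(6\log_2m)\rfloor$. At most $m^{2k}\le2^{r/3}$ count vectors lie within $L_1$ distance $2k$ of a given one. So we can greedily choose $b(n)$ among these points, with $b(n)\ne b(n')$ whenever $0<\|n-n'\|_1\le2k$.

Let $q_0(n)=P(n,\tau+\epsilon^2\theta\,b(n))$. We will prove that, for a suitable choice of $h$,
$$\Delta(q_0(n),q_0(n'))\ge c\,\theta/r,\tag{10}$$
$$\Delta(q(n),q(n'))\ge c\,\varphi(s).\tag{11}$$
By (7), $\Delta(q(n),q_0(n))\le2\varphi(s)$. So (10) and two applications of (9) give $\theta/r\le C\Delta(q(n),q(n'))+C\varphi(s)$. Together with (11), this implies the lemma.

**Proof of (10):** First suppose $b(n)=b(n')$, so that $\|n-n'\|_1>2k$. The vectors $\sqrt{q_0(n)}$ and $\sqrt{q_0(n')}$ arise from $U=\sqrt{n/m}$ and $U'=\sqrt{n'/m}$ by applying the same diagonal matrix and normalizing. This matrix has entries in $[1/2,2]$. Since $U$ and $U'$ are nonnegative unit vectors,
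$$\big\|\sqrt{q_0(n)}-\sqrt{q_0(n')}\big\|_2\ge c\min_{a\in\mathbb R}\|U-aU'\|_2\ge\frac c{\sqrt2}\|U-U'\|_2.$$
The counts are integers no larger than $\ln m$, so $\|U-U'\|_2^2\ge\|n-n'\|_1/(4m\ln m)$. By (8), $\Delta\ge cr/(m\ln^2m)\ge c\theta/r$.

Now suppose $b(n)\ne b(n')$. Let $z,z'$ be the two normalizing constants, and put
$$y=\epsilon^2\big(b(n)-b(n')\big)-\frac{z-z'}{\theta}\,\mathbf 1.$$
Since $E\perp\mathbf 1$, we have $\|y\|_2\ge\epsilon^2/2$. For a singleton $x$ of $n$ in cell $a$, the log-ratio of the two distributions is $\ell_x=\theta y_a-\ln n'_x$, and $|\theta y_a|\le2/5$. So either $\ell_x=\theta y_a$ or $|\ell_x|\ge1/4$. In both cases,
$$\varphi(\min\{1,|\ell_x|\})\ge c\,\theta\min\{1,y_a^2\}.$$
The singletons in each cell have mass at least $c/r$ under $q_0(n)$. By (7), $\Delta\ge(c\theta/r)\min\{1,\|y\|_2^2\}$, as required. □

**Proof of (11):** Choose all values $h(n)_x$ independently and uniformly from $[0,1]$. Fix $n\ne n'$ and a given pair $(\tau,s)$ with $s>0$, and condition on $h(n')$. Now let $\ell_x=\ln(q(n)_x/q(n')_x)$.

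Form $M=\lfloor m/8\rfloor$ disjoint couples $\{x,x'\}$ of singletons of $n$. Let $\eta>0$ be a small constant, and call a couple *close* if $|\ell_x|,|\ell_{x'}|\le\eta s$. This is possible only if $n'_x,n'_{x'}>0$. In that case the normalizing constants cancel in $\ell_x-\ell_{x'}$, which equals $s\,(h(n)_x-h(n)_{x'})$ plus a fixed number. So closeness forces $h(n)_x-h(n)_{x'}$ into a fixed interval of length $4\eta$. These last events are independent, and each has probability at most $4\eta$.

The probability that at least half of the couples are close is thus at most $2^M(4\eta)^{M/2}$. There are at most $4^m$ count vectors, so there are at most $m\,16^m$ choices of $n$, $n'$ and $(\tau,s)$. For small enough $\eta$, a union bound shows that some $h$ avoids all these events. By (7), each couple that is not close contributes at least $(c/m)\,\varphi(\eta s)\ge(c/m)\,\eta^2\varphi(s)$ to $\Delta$. □

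The lemma follows. ■

### 5.5 The lower bound

**Theorem 5.7** *There is an absolute constant $\lambda_0$ such that the following holds for all large $m$ and all $\kappa\in[\lambda_0,m]$. There are a noiseless distribution $D$ and a $\lambda_0$-stable, $\kappa$-smooth weak learner such that:*

1. *The learner is $\frac14$-weak on every training set, and has edge $1/100$ on every reweighting of a sample from $D$.*
2. *With probability at least $1-1/m$, for every $T\ge(m/\kappa)^{1/4}\ln^3m$, AdaBoost has*
$$\mathrm{Err}_S(g_T)=0\qquad\text{and}\qquad\mathrm{Err}_D(g_T)\ge1/3.$$

**Proof:** We construct a function $\xi$ for Lemma 5.2. The resulting learner is $\lambda_0$-stable and $(\lambda_0/\theta)$-smooth, for a constant $\lambda_0\ge1$ that does not depend on $\theta$. We may then set $\theta=\lambda_0/\kappa$. Claim 1 follows from Lemma 5.2.

*The schedule.* Let $N=\lceil2\ln m/\ln(1+\epsilon/\sqrt r)\rceil$. Define
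$$s_0=0,\qquad s_{j+1}=\min\{\epsilon^2,\ s_j+\theta/r+\varphi(s_j)\},$$
and let $J$ be the first index with $s_J=\epsilon^2$. The sequence reaches $\theta/\sqrt r$ within $\sqrt r$ steps. From a value $s\le\theta$, it doubles or ends within $2\theta/s+1$ steps. Above $\theta$, it grows by a factor of at least $3/2$ per step until it ends. So $J=O(\sqrt r+\ln m)$.

Put $T_0=N+J+2$. Then $T_0\le C\sqrt r\ln m$. For large $m$, it follows that $T_0\le r$ and $100\,T_0\le(m/\kappa)^{1/4}\ln^3m$.

*The clock.* The learner is not told the round number, so we store it in the weights. Let $\tau_1=0$. For $2\le t\le T_0$, let $\tau_t$ be $\epsilon$ times row $t$ of $H$. Let $\tau_{T_0+1}=\tau_{T_0}$. With $\chi$ as in Lemma 5.4 and $R=(R_1,\dots,R_r)$, define
$$G_t(p)=\chi\Big(\frac5{\epsilon^2r}\|R(p)-\tau_t\|_2^2\Big),\qquad1\le t\le T_0.$$
These functions are regular by Lemma 5.5(b). Their supports are disjoint, because $\|\tau_t-\tau_{t'}\|_2^2\ge\epsilon^2r$ for distinct $t,t'\le T_0$.

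Suppose $p=P(n,\tau_t+v)$, where $n$ is typical and $\|v\|_\infty\le2\epsilon^2$. Each row of $H$ sums to $\sqrt r$, so the sample mean of $\tau_t$ is at most $\epsilon/\sqrt r+\epsilon^2$ in absolute value. Hence $z=O(\epsilon^2)$. By Lemma 5.5(a), $\|R(p)-\tau_t\|_\infty=O(\epsilon^2)$. The implied constants are absolute, so $G_t(p)=1$ when $\epsilon$ is small.

We set
$$\xi_p=\sum_{t=1}^{T_0}G_t(p)\,\big(\tau_{t+1}-\tau_t+\xi^t_p\big),$$
where the functions $\xi^t$ are defined below. Each coordinate of each $\xi^t$ will be regular, and at most $\max\{2\epsilon,2\alpha\gamma\}$ in absolute value. So $\xi$ satisfies the hypotheses of Lemma 5.2.

Fix a typical $n$. By the above, if $p_t=P(n,\tau_t+v)$ and $\|v\|_\infty\le2\epsilon^2$, then
$$p_{t+1}=P(n,\ \tau_{t+1}+v+\xi^t_{p_t}).$$
We start from $v=0$, and we may discard additive constants in $v$. Take $b$ and $h$ from Lemma 5.6, applied to the pairs $(\tau_{N+2+j},s_j)$ for $0\le j\le J$. Whenever we use Lemma 5.4 below, we apply it to each coordinate, and interpolate over all typical $n$ at once.

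*Round 1: writing $b(n)$.* By (8), the distributions $n/m$ are separated by at least $m^{-2}$. Let $\beta_0=\epsilon^2\theta\,(1+\epsilon/\sqrt r)^{-N}\le m^{-2}$. By Lemma 5.4, we can choose $\xi^1$ to equal $\beta_0b(n)$ at $n/m$. After this round, $v=\beta_0b(n)$.

*Rounds 2 to $N+1$: amplifying $b(n)$.* Let
$$\xi^t_p=\frac\epsilon r\,H\big(R(p)-\tau_t\big).$$
Each coordinate is regular by Lemma 5.5(b), and is at most $2\epsilon$ in absolute value. If $v=\beta b(n)$, then $R(p_t)-\tau_t=\beta b(n)-z\mathbf 1$ by Lemma 5.5(a). So $\xi^t_{p_t}$ equals $(\epsilon/\sqrt r)\,\beta b(n)$ plus a constant. Each round thus multiplies $\beta$ by $1+\epsilon/\sqrt r$. After $N$ rounds, $v=\epsilon^2\theta\,b(n)$.

*Rounds $N+2$ to $T_0-1$: writing $h(n)$.* Let $t=N+2+j$, and suppose that $v=\epsilon^2\theta\,b(n)+s_jh(n)$. By Lemma 5.6, the distributions $p_t$ for different typical $n$ are separated by
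$$c\,(\theta/r+\varphi(s_j))\ge c\,(s_{j+1}-s_j).$$
By Lemma 5.4, we can choose $\xi^t$ to equal $(s_{j+1}-s_j)\,h(n)$ at each of them. This advances $s_j$ to $s_{j+1}$.

*Round $T_0$ and later: memorizing.* The distributions $p_{T_0}$ are separated by $c\,\varphi(\epsilon^2)\ge c\,\epsilon^4/2$, which is a constant. By Lemma 5.4, we can choose $\xi^{T_0}$ so that
$$\xi^{T_0}_{p_{T_0}}(x)=\begin{cases}0&\text{if }n_x>0,\\2\alpha\gamma&\text{if }n_x=0.\end{cases}$$
The clock has stopped, and this function vanishes on the training set. So the weights never change again. From round $T_0$ on, every weak hypothesis equals $\gamma$ on the training points and $-\gamma$ elsewhere.

The earlier rounds contribute at most $\alpha T_0/2$ to $|g_T|$. For $T\ge100\,T_0$, the later rounds contribute at least $0.99\,\alpha T_0$. Hence $g_T\ge1/2$ on the training points, and $g_T\le-1/2$ on all other points. The other points make up at least a third of $\mathcal X$. ■

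**Note 5.8** With $\kappa=m$, the learner is $\lambda_0$-stable and $\frac14$-weak, and AdaBoost overfits within $\lceil\ln^3m\rceil$ rounds. So stability and weakness alone cannot give a bound of the form $\mathrm{poly}(T)/m^c$.

**Note 5.9** As $T\to\infty$, the normalized margin of every training point tends to $1/100$, while the true error remains at least $1/3$. So even for constant $\lambda$ and $\kappa$, there is no margin bound independent of $T$. This distinguishes stable, smooth learners from learners of bounded VC dimension.

## 6 Conclusions

Boosting can undo the regularization of a stable weak learner, and the smoothness of the learner determines how soon. For fixed stability and weakness, AdaBoost generalizes for $o((m/(\kappa\ln m))^{1/4})$ rounds, and it can overfit after $(m/\kappa)^{1/4}\ln^3m$ rounds. It may lose stability much earlier, after $O(\log m)$ rounds. List stability accounts for generalization in between.

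Two questions remain open. Our bounds match on the number of rounds at which the error can become constant, but we do not know whether the rate $T^2/\sqrt m$ is optimal before that point. We also do not know whether the roughly $\sqrt m$ rounds allowed by Corollary 4.7 are optimal in the noisy setting.

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[2] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Proc. COLT*, 2020.

[3] N. Chandramoorthy, A. Loukas, K. Gatmiry, and S. Jegelka. On the generalization of learning algorithms that do not converge. In *Proc. NeurIPS*, 2022.

[4] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Proc. COLT*, 2019.

[5] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *Proc. NeurIPS*, 2019.

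[6] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[7] W. Gao and Z.-H. Zhou. Approximation stability and boosting. In *Proc. ALT*, 2010.

[8] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. FOCS*, 2010.

[9] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[10] S. Kutin and P. Niyogi. The interaction of stability and weakness in AdaBoost. Technical report, University of Chicago, 2001.

[11] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[12] A. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[13] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *Proc. FOCS*, 2016.

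[14] D. Ruelle. An inequality for the entropy of differentiable maps. *Boletim da Sociedade Brasileira de Matemática*, 9:83–87, 1978.

[15] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

[16] M. Tuci, C. Korkmaz, U. Şimşekli, and T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
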